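# Adapting to a Singular Long-Run Variance: Free-Kernel Inference for Moment Conditions with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on moment conditions for time series rests on inverting a long-run covariance matrix. We study a statistic that needs no such inversion. It optimizes the smoothed continuously updated criterion over the kernel as well as the multiplier, which amounts to regressing a constant on $n$ lags of the moment indicators. We assume that some weighted average of $m+1$ consecutive indicators, $m\le n$, is a moving average of order $m$ of a geometrically weakly dependent process with four moments and a nonsingular spectrum. The moving-average coefficients are unrestricted, so the long-run covariance may be singular or nearly so. We prove a uniform chi-square bound under the null, whose error vanishes as $n\to\infty$ and $n/T\to0$, however slowly. We may therefore take $n$ to be a small fixed fraction of the sample size $T$. For bounded $m$ and stationary moments that are additively separable in data and parameter, the confidence region then lies, in probability, within a constant multiple of the generalized least squares ellipsoid computed from the true spectrum. For stationary $n$-dependent Gaussian data, the test detects whatever the Neyman–Pearson test detects from $n$ observations, with constants free of the spectrum. We show that a constant-factor loss of sample size cannot be avoided.

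## 1. Introduction

Tests and confidence regions for moment condition models studentize a sample mean by an estimate of its long-run covariance matrix $\Omega$ (Hansen, 1982; Andrews, 1991). Their efficiency theory is also written in terms of $\Omega^{-1}$; see arXiv:2612.30007 for a recent account. Yet $\Omega$ is singular whenever some combination of the moment indicators is the first difference of a stationary series. The growth rate of a trend-stationary variable is an example. So is the gap between the growth rates of two variables whose ratio is stationary.

La Vecchia, Moor and Scaillet (2020) build confidence regions by smoothing the moment indicators with a kernel and treating the smoothed values as independent. They assume a positive long-run variance, and suggest in a footnote that a generalized inverse can handle a deficient rank. They also suggest that different moments might benefit from different bandwidths. The two suggestions lead to the problem of this paper.

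A generalized inverse discards the directions in which the data are most precise. In such a direction, someone who knows the spectrum can estimate the mean at rate $T^{-3/2}$, $T^{-5/2}$ or faster (Vitale, 1973; Adenstedt, 1974). The required filter depends on the direction and order of the degeneracy, and may mix different moments at different lags. Can one procedure reach these rates without knowing any of this, while keeping its level uniformly as $\Omega$ approaches singularity?

We show that it can, by letting the criterion choose the kernel. The resulting free-kernel (FK) statistic is $1/n$ times the explained sum of squares in a regression of the constant 1 on $n$ lags of the moment indicators. Our main assumption is that a finite weighted average of the indicators is an arbitrary moving average, of order $m\le n$, of a regular weakly dependent process. We obtain four results.

1. **Validity.** The statistic obeys a chi-square bound uniformly over the moving-average coefficients, with an explicit correction for $m/n$ and an error that is small when $n$ and $T/n$ are large (Theorem 1). No rank is estimated.
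2. **Adaptation.** Let $n=\lfloor bT\rfloor$ with $b$ small and fixed. For stationary indicators and bounded $m$, the test attains the rate of generalized least squares (GLS) with known spectrum, in every direction (Theorem 2 and Corollary 1). This holds uniformly over stationary vector ARMA processes of bounded order, with i.i.d. standardized innovations of bounded fourth moment, whose autoregressive roots stay away from the single point $1$.
3. **Sharpness.** For stationary $m$-dependent Gaussian data, with $m$ as large as $bT$, ignorance of the whole spectrum costs only a constant factor in sample size (Corollary 2). Some such factor is necessary (Theorem 3).
4. **No loss in the regular case.** Take a fixed geometrically weakly dependent process with four moments, whose spectral density is nonsingular at some frequency. If $n\to\infty$ and $n/T\to0$, the null limit is chi-square with $\operatorname{rank}\Omega$ degrees of freedom. When $\Omega$ is nonsingular, the usual local power is retained (Theorem 4).

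The difficulty is that the regression has a number of strongly dependent regressors proportional to $T$. Available bounds on a whole Gram matrix of $n$ lags need $T$ of order at least $n\log n$ (Djehiche, Mazhar and Rojas, 2021), and the classical theory of autoregressive spectral estimation needs $n^3/T\to0$ (Berk, 1974). Either restriction would lose the oracle rate. We prove instead that a constant multiple of $n$ observations controls every filter of length $n$, in a norm that discounts high frequencies (Proposition 1).

Singular covariances have been studied in several forms. Andrews (1987) shows that generalized Wald statistics are sensitive to the rank of the variance estimator, and Peñaranda and Sentana (2012) treat singularities of known form. Andrews and Guggenberger (2019) give singularity-robust tests. They use the fact that, for independent data, a null direction of the variance is an exact identity in the sample, which is not true of a null direction of $\Omega$. McElroy and Politis (2013) studentize the sample mean under negative memory, so they retain its rate. Kheifets and Phillips (2023) and Phillips and Kheifets (2024) obtain faster rates from singular long-run variances in cointegrating regressions. Preinerstorfer and Pötscher (2016) show how spectral peaks can destroy the size or the power of the usual tests. We know of no earlier procedure that combines uniform validity with the GLS rate over classes like ours.

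Choosing a filter by minimizing its output goes back to Capon (1969). Juditsky and Nemirovski (2009) prove oracle inequalities for data-driven filters in signal denoising, under norm constraints and with logarithmic losses. We credit the tools of our proofs where we use them.

Section 2 introduces the statistic. Section 3 gives the assumptions and the results, and Section 4 discusses implementation. The proofs are in the Appendix.

## 2. Free-kernel methodology

### 2.1. The univariate case

Let $g_t(\beta)$, $t=1,\dots,T$, be moment indicators with $\mathbb E g_t(\beta_0)=0$. The generalized empirical likelihood criterion of Smith (2011) evaluates a concave function at smoothed indicators $\sum_j w_jg_{t-j}(\beta)$. There, the weights $w_j$ are a fixed kernel times a Lagrange multiplier, and only the multiplier is optimized. We take the quadratic member of this family, which corresponds to continuous updating, and optimize over all the weights. Write $(w*x)_t=\sum_{j=0}^{n-1}w_j^\top x_{t-j}$ for a filter $w$ of length $n$. The FK statistic is

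$$
Q_n(\beta)=\frac1n\max_w\sum_{t=n}^T\Big\{2\,(w*g(\beta))_t-(w*g(\beta))_t^2\Big\}. \tag{1}
$$

Only the $N=T-n+1$ complete windows enter. Optimizing over the scale of $w$ gives

$$
Q_n(\beta)=\max_w\frac{\big(\sum_{t=n}^T y_t\big)^2}{n\sum_{t=n}^T y_t^2},\qquad y=w*g(\beta), \tag{2}
$$

with $0/0=0$ throughout. Thus $Q_n(\beta)$ is large when some filter turns the indicators into a nearly constant nonzero sequence.

**Example 1.** Let $g_t(\beta)=Y_t-\beta$ and $Y_t=\beta_0+(1-L)^d\varepsilon_t$, where $L$ is the lag operator, $d\ge1$, and the $\varepsilon_t$ are i.i.d. standard normal. Here $\Omega=0$. The sample mean has standard deviation at least $1/T$, while that of the GLS estimator has order $T^{-d-1/2}$ (see Appendix A.5). By Corollary 1, the FK region has diameter $O_p(T^{-d-1/2})$, although (1) does not involve $d$.

### 2.2. Several moment conditions and a multivariate parameter

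For $g_t(\beta)\in\mathbb R^r$ we use (1) with $w_j\in\mathbb R^r$, so each moment receives its own kernel. The dimension of $\beta$ plays no role.

**Algorithm 1.** Given a length $n$ and a critical value $c$:

1. For each $\beta$, form the $N\times rn$ matrix with rows $(g_t(\beta)^\top,\dots,g_{t-n+1}(\beta)^\top)$, $t=n,\dots,T$.
2. Project the vector of ones on its column space. The squared length of the projection is $nQ_n(\beta)$.
3. Return $\mathcal C=\{\beta:Q_n(\beta)\le c\}$.

**Example 2.** Let $g_t(\beta)=Y_t-\beta$ with $Y_t=\beta_0+u_t\in\mathbb R^2$, where

$$u_{1t}=(1-L)\varepsilon_{2t}+(1-L)^d\varepsilon_{1t},\qquad u_{2t}=\varepsilon_{2t},$$

$d\ge2$, and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,I_2)$. The first term of $u_{1t}$ limits every weighted mean of $Y_{1t}$ to the rate of Example 1 with $d=1$. The combination $Y_{1t}-(1-L)Y_{2t}$ removes that term. Table 1 lists the consequences.

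*Table 1. Width of a valid confidence region in the first coordinate, in Example 2.*

| Region | Order of the width |
|---|---|
| Contains the sample mean | at least $T^{-1}$ |
| Contains a mean with deterministic scalar weights | at least $T^{-3/2}$ |
| FK, with $n=\lfloor bT\rfloor$ and $b$ small | $T^{-d-1/2}$ |
| GLS with known spectrum | $T^{-d-1/2}$ |

## 3. Theory

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Fix integers $r,s$ and a constant $\kappa\ge1$. The first two assumptions concern a latent process $\xi_t\in\mathbb R^s$.

**Assumption 1.** We have $\xi_t=F((\varepsilon_{t+j})_{j\in\mathbb Z})$ for an i.i.d. sequence $(\varepsilon_t)$, with $\mathbb E\xi_t=0$ and $\|\xi_t\|_4\le\kappa$. The variables $\xi_t^{(\ell)}=\mathbb E[\xi_t\mid\varepsilon_{t-\ell},\dots,\varepsilon_{t+\ell}]$ satisfy $\|\xi_t-\xi_t^{(\ell)}\|_4\le\kappa e^{-\ell/\kappa}$ for all $\ell\ge0$.

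**Assumption 2.** The spectral density $f_\xi(\lambda)=\sum_h\mathbb E[\xi_h\xi_0^\top]e^{-ih\lambda}$ satisfies $f_\xi(\lambda)\succeq\kappa^{-1}I_s$ for all $\lambda$.

The third assumption concerns the centered indicators $u_t\in\mathbb R^r$, $t\ge1$.

**Assumption 3.** For all $t>m$,

$$\phi(L)u_t=A(L)\xi_t .$$

Here $\phi$ is a scalar polynomial of degree at most $m$ whose coefficients are nonnegative and sum to one, and $A$ is any real $r\times s$ matrix polynomial of degree at most $m$.

Let $\mathcal U(m)$ be the class of processes that have such a representation in law. The polynomials and the law of $\xi$ are unknown and may change with $T$. The polynomial $A$ can place spectral zeros at or near any frequency, including zero. The polynomial $\phi$ allows peaks of any height at nonzero frequencies. For instance, a simple average over one season removes seasonal unit roots and centered seasonal patterns. Some restriction on peaks at frequency zero is needed, since a very persistent component can imitate a mean (Pötscher, 2002).

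**Example 3 (Gaussian processes).** A centered stationary $m$-dependent Gaussian process is orthogonal to its past beyond lag $m$. Its Wold representation therefore stops at that lag. It belongs to $\mathcal U(m)$ with $\phi=1$, $s=r$ and $\xi_t$ i.i.d. $\mathcal N(0,I_r)$, so $\kappa$ depends only on $r$.

**Example 4 (ARMA processes).** Let $u$ be covariance stationary with $a(L)u_t=B(L)\varepsilon_t$. The $\varepsilon_t$ are i.i.d. and centered, with identity covariance and bounded fourth moment. The matrix polynomial $B$ has degree at most $p'$. The real polynomial $a(z)=\prod_{i\le p}(1-\rho_iz)$ satisfies $|\rho_i|\le1$ and $|1-\rho_i|\ge\tau$, where $0<\tau\le1$. Matrix autoregressions reduce to this form through the adjugate.

Factor $a=a_1a_2$, where $a_1$ collects the nonzero $\rho_i$ with $|\arg\rho_i|\ge\tau/2$. The other $\rho_i$ have modulus at most $1-\tau/2$. Hence $\xi=a_2(L)^{-1}\varepsilon$ satisfies Assumptions 1 and 2 with a uniform $\kappa$, and $a_1(L)u=B(L)\xi$.

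If $z_0$ is a root of $a_1$ and $k=\lceil\pi/|\arg z_0|\rceil$, no open half-plane bounded by a line through the origin contains all of $1,z_0,\dots,z_0^k$. So some convex combination of them vanishes. The product of these combinations, one per root, is an admissible $\phi$ divisible by $a_1$. Thus $u\in\mathcal U(m)$ with $m=p'+p\lceil2\pi/\tau\rceil$. No invertibility condition is needed.

Our first result controls the level.

**Theorem 1.** *For every $\epsilon>0$ there are $b>0$ and $n_0$, depending only on $(\epsilon,r,s,\kappa)$, with the following property. If $n_0\le n\le bT$, $m\le n$ and $g(\beta_0)\in\mathcal U(m)$, then for all $c\ge0$,*

$$\mathbb P\Big[Q_n(\beta_0)>c+\frac mn(1+c)\Big]\le\mathbb P[\chi^2_r>c]+\epsilon .$$

To describe power, let $u$ be centered and covariance stationary. Define $\Lambda_n$ and $\mathcal I_n$ by

$$v^\top\Lambda_nv=\min\Big\{\operatorname{Var}(w*u)_n:\sum_{j=0}^{n-1}w_j=v\Big\},\qquad \mathcal I_n(\mu)=\sup_{v\in\mathbb R^r}\frac{(v^\top\mu)^2}{v^\top\Lambda_nv}\in[0,\infty].$$

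The matrix $\Lambda_n$ is the covariance of the GLS estimator of the mean from $n$ observations. When it is invertible, $\mathcal I_n(\mu)=\mu^\top\Lambda_n^{-1}\mu$. For Gaussian $u$ with known law, the most powerful level-$\alpha$ test of mean $0$ against mean $\mu$ from $n$ observations has power $\Phi(\sqrt{\mathcal I_n(\mu)}-z_{1-\alpha})$. We call it the *oracle test*. We write $Q_n[x]$ for the statistic (1) computed from a sequence $x$.

**Theorem 2.** *Let $u$ be centered and covariance stationary, $c>0$ and $T\ge(2c+2)n$.*

*(i) For every $\mu$, $\mathbb P[Q_n[\mu+u]\le c]\le4/\mathcal I_n(\mu)$.*

*(ii) Suppose also that $u\in\mathcal U(m)$ with $m\le n$. There is a random variable $R\ge0$ with $\mathbb ER\le C(1+c)$, where $C=C(r,s,\kappa)$, such that almost surely*

$$\{\mu:Q_n[\mu+u]\le c\}\subset\{\mu:(T/n)\,\mathcal I_n(\mu)\le R\}.$$

In a general nonlinear model, the theorem applies at each false $\beta$, with $\mu(\beta)=\mathbb Eg_t(\beta)$ and $u_t=g_t(\beta)-\mu(\beta)$. We call the model *separable* if $g_t(\beta)=Y_t-h(\beta)$, as in moment matching. Then $u$ does not depend on $\beta$, and (ii) bounds the whole region.

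**Corollary 1.** *Fix $m$, $\alpha\in(0,1)$ and $c>\chi^2_{r,1-\alpha}$. There is $b_0=b_0(\alpha,c,r,s,\kappa)>0$ such that, for each $b\in(0,b_0]$, there are constants $C,T_0$ for which the following holds when $T\ge T_0$ and $n=\lfloor bT\rfloor$.*

*(i) If $g(\beta_0)\in\mathcal U(m)$, then $\mathbb P[\beta_0\in\mathcal C]\ge1-\alpha$.*

*(ii) If $g(\beta)$ is covariance stationary and $g(\beta)-\mu(\beta)\in\mathcal U(m)$, then $\mathbb P[\beta\in\mathcal C]\le C/\mathcal I_T(\mu(\beta))$.*

*(iii) If in addition the model is separable, then $\sup_{\beta\in\mathcal C}\mathcal I_T(\mu(\beta))$ is bounded by a random variable with mean at most $C$.*

*The constants depend only on $(b,m,\alpha,c,r,s,\kappa)$.*

For Gaussian indicators, no level-$\alpha$ test based on them has power tending to one unless $\mathcal I_T\to\infty$. So the rate in (ii) is optimal at each process separately, and along every drifting sequence of processes. For non-Gaussian indicators, the benchmark is the best linear procedure.

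The constant $C$ depends on $m$. This dependence disappears when we compare sample sizes.

**Corollary 2.** *Fix $r$ and $\alpha,\delta\in(0,1)$, and let $c=1+2\chi^2_{r,1-\alpha/2}$. There are $b>0$ and $T_0$, depending only on $(r,\alpha,\delta)$, such that the following holds for $T\ge T_0$, $n=\lfloor bT\rfloor$ and every centered stationary $n$-dependent Gaussian process $u$. The test that rejects when $Q_n>c$ has level $\alpha$. It has power at least $1-\delta$ against every $\mu+u$ at which the oracle test with $n$ observations has power at least $\alpha+\delta$.*

The next theorem shows that the fraction $b$ cannot be taken arbitrarily close to one, for any test.

**Theorem 3.** *Let $r=1$ and $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $d\ge1$, $b_d=1-1/(4d+2)$, and $u_t=(1-L)^d\varepsilon_t$ with i.i.d. standard normal $\varepsilon_t$. For all large $T$, consider any test based on $T$ observations that has level $\alpha$ for all centered stationary $d$-dependent Gaussian processes. Its power against $\mu+u$ is at most $\alpha+\delta$ for some $\mu$ with*

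$$\mathcal I_{\lfloor b_dT\rfloor}(\mu)\ge\delta^4d/32 .$$

For large $d$, the oracle test with $\lfloor b_dT\rfloor$ observations has power near one at this $\mu$. The theorem also shows that no procedure satisfies Corollary 1 with a constant $C$ free of $m$.

Our last result concerns a fixed process and does not assume the representation in Assumption 3. Write $\bar g=T^{-1}\sum_tg_t$, and $\Omega^+$ for the Moore–Penrose inverse.

**Theorem 4.** *Let $u_t\in\mathbb R^r$ be a fixed process that satisfies Assumption 1, and whose spectral density $f_u$ is nonsingular at some frequency. Let $\Omega=f_u(0)$ have rank $\nu$. Then $u\in\mathcal U(m)$ for some $m$ and $\kappa$, with $s=r$. If $n\to\infty$ and $n/T\to0$, then:*

*(i) for $g_t=u_t$, we have $Q_n[g]=T\bar g^\top\Omega^+\bar g+o_p(1)\Rightarrow\chi^2_\nu$;*

*(ii) for $g_t=u_t+T^{-1/2}\mu$ with $\mu$ fixed, we have $Q_n[g]\ge T\bar g^\top\Omega^+\bar g+o_p(1)$.*

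Under the null, the FK statistic thus reproduces the infeasible generalized-inverse statistic. Under alternatives, Theorem 2 shows that it also uses the directions that $\Omega^+$ discards.

## 4. Implementation aspects

### 4.1. Filter length and critical value

The results cover two regimes. If $n\to\infty$, $n/T\to0$ and $m/n\to0$, the critical value $\chi^2_{r,1-\alpha}$ is uniformly asymptotically valid. In Example 1, Theorem 2 then bounds the diameter of the region by the GLS rate times $(T/n)^d$, a factor that may grow arbitrarily slowly. If $n=\lfloor bT\rfloor$, any larger critical value is valid for small $b$, and the GLS rate itself is attained.

Our proofs do not give useful numerical values for $b$. For Gaussian data, a simulated critical value settles the level. Let $Q^*$ be $1/n$ times the explained sum of squares in the regression of $N$ ones on $n+m$ lags of i.i.d. $\mathcal N(0,I_r)$ vectors. By Example 3, a filter of length $n$ applied to a centered stationary $m$-dependent Gaussian process is a filter of length $n+m$ applied to such noise. Hence

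$$\mathbb P[Q_n(\beta_0)>c]\le\mathbb P[Q^*>c]\quad\text{for all }T,n,m,c.$$

The quantiles of $Q^*$ give finite-sample validity over this class. They involve neither the data nor $\beta$, so they are simulated once.

### 4.2. Invariance and limitations

The statistic depends only on a column space. It is therefore unchanged by nonsingular linear transformations of the moments and by duplicated moments. The design matrix may be very ill conditioned, and its small singular directions carry the information, so the projection should be computed by an orthogonal factorization.

The chi-square critical value is conservative when $\Omega$ is singular. Our results are of first order, and we make no claim about higher-order coverage accuracy. We report no simulations.

## Appendix: Proofs

In A.1 we bound the probability that a given filter of $\xi$ has small output. In A.2 we control all filters at once, and in A.3 we deduce Theorem 1. The power bounds are in A.4, the lower bound in A.5, and Theorem 4 in A.6.

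Unless stated otherwise, the positive constants $C,C_1,C_2,c_1,\dots,c_4$ depend only on $(r,s,\kappa)$. A *window* $W$ is a set of consecutive integers, and $\|y\|_W^2=\sum_{t\in W}|y_t|^2$. For a filter $q$, put $|q|^2=\sum_j|q_j|^2$ and $\hat q(\lambda)=\sum_jq_je^{-ij\lambda}$. Integrals are over $[-\pi,\pi]$, and $|\lambda|$ is the distance from $\lambda$ to $2\pi\mathbb Z$. The weight

$$\omega(\lambda)=1+n|\lambda|$$

satisfies $\omega(\lambda+\lambda')\le\omega(\lambda)\omega(\lambda')$ and $\int\omega^{-2}\le2/n$. The transfer function $D_p$ of the simple average of $p$ terms satisfies $|D_p(\lambda)|\le\min\{1,\pi/(p|\lambda|)\}$.

Put $\Sigma=f_\xi(0)$. Under Assumption 1 the autocovariances decay geometrically. Hence $f_\xi$ is analytic, $f_\xi\preceq CI_s$, and $|f_\xi(\lambda)-\Sigma|\le C|\lambda|$.

### A.1. The output of a fixed filter

For a finitely supported deterministic sequence $a_t\in\mathbb R^s$, put $S=\sum_ta_t^\top\xi_t$ and $S^{(\ell)}=\sum_ta_t^\top\xi_t^{(\ell)}$.

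**Lemma 1.** *(i) Under Assumption 1, $\|S\|_4\le C|a|$ and $\|S-S^{(\ell)}\|_4\le Ce^{-c_1\ell}|a|$.*

*(ii) Under Assumptions 1 and 2, there is $\ell_0$ such that, if $\ell\ge\ell_0$ and $\ell\max_t|a_t|^2\le c_2$, then*

$$|\mathbb Ee^{iS}|\le e^{-c_3|a|^2}+Ce^{-c_1\ell}|a|.$$

*Proof.* (i) Let $d_{0,t}=\xi_t^{(0)}$ and $d_{k,t}=\xi_t^{(k)}-\xi_t^{(k-1)}$. For $t$ in one residue class modulo $2k+1$, the $d_{k,t}$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives $\|\sum_ta_t^\top d_{k,t}\|_4\le C(2k+1)e^{-k/\kappa}|a|$. Sum over $k\ge0$, or over $k>\ell$.

(ii) We condition on the innovations in separating blocks, as in Jirak (2016). By (i), it suffices to bound $|\mathbb Ee^{iS^{(\ell)}}|$. Assumption 2 gives $\|S\|_2\ge\kappa^{-1/2}|a|$. So, with $\gamma=\kappa^{-1/2}/2$, for $\ell\ge\ell_0$ and every $a$,

$$\gamma|a|\le\|S^{(\ell)}\|_2\le\|S^{(\ell)}\|_4\le C_1|a|.$$

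Partition $\mathbb Z$ into cells of length $p\ell$, where $p>6$. Removing $\ell$, $2\ell$ and $3\ell$ points from each end of cell $k$ gives windows $J_k^+\supset J_k\supset J_k^-$. By averaging over translations, we can choose the partition so that the points outside $\bigcup_kJ_k^-$ carry at most a fraction $6/p$ of $|a|^2$.

Let $\mathcal H$ be generated by the innovations outside $\bigcup_kJ_k$, and let $B_k=\sum_{t\in J_k^+}a_t^\top\xi_t^{(\ell)}$. Then $S^{(\ell)}-\sum_kB_k$ is $\mathcal H$-measurable, and $B_k$ depends only on the innovations in cell $k$. If $B_k'$ is a conditionally independent copy of $B_k$ given $\mathcal H$,

$$|\mathbb Ee^{iS^{(\ell)}}|^2\le\prod_k\mathbb E\big|\mathbb E[e^{iB_k}\mid\mathcal H]\big|^2=\prod_k\mathbb E\cos(B_k-B_k')\le\prod_k\exp\Big\{-\|B_k-\mathbb E[B_k\mid\mathcal H]\|_2^2+\|B_k\|_4^4\Big\}.$$

Let $x_k$ and $x_k'$ be the norms of $a$ on $J_k^-$ and on $J_k^+\setminus J_k^-$. The part of $B_k$ indexed by $J_k^-$ is centered and independent of $\mathcal H$. Hence

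$$\|B_k-\mathbb E[B_k\mid\mathcal H]\|_2^2\ge(\gamma x_k-C_1x_k')_+^2\ge\tfrac12\gamma^2x_k^2-C_1^2x_k'^2 .$$

Also $\|B_k\|_4^4\le C_1^4pc_2(x_k^2+x_k'^2)$. The exponents therefore sum to at most

$$-\big\{\tfrac12\gamma^2(1-6/p)-6C_1^2/p-C_1^4pc_2\big\}|a|^2 .$$

Choose $p$ large and then $c_2$ small. ∎

We use two classical inequalities.

- *Szegő's inequality* (Grenander and Szegő, 1958). The $k\times k$ Toeplitz matrix of a positive continuous symbol $f$ has determinant at least $\exp\{\frac k{2\pi}\int\log f\}$.
- *The trigonometric Remez inequality* (Borwein and Erdélyi, 1995, Theorem 5.1.2). If $P$ is a real trigonometric polynomial of degree at most $k$, and $\{|P|>1\}$ has measure at most $\sigma\in(0,\pi/2]$ in one period, then $\max|P|\le e^{4k\sigma}$.

Together they yield the square of a logarithm in the next bound. This square is what pays for the net in A.2.

**Lemma 2.** *Under Assumptions 1 and 2, there is $H_*$ such that the following holds for every integer $K_1\ge1$ and all $n\ge n_0(K_1)$. Let $W$ be a window of $K_1n$ points, and let $H_*\le H\le n$. If $v$ is a complex filter of length $2n$ with $|v|\le n^{-1/3}$ and $\max|\hat v|\ge H$, then*

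$$\mathbb P\big[\|v*\xi\|_W\le2\big]\le e^2\big\{\exp(-c_4K_1\log^2H)+\exp(-n^{1/7})\big\}.$$

*Proof.* Passing to the real or the imaginary part, we may assume that $v$ is real and $\max|\hat v|\ge H/2$. Let $G_t$, $t\in W$, be i.i.d. standard normal and independent of $\xi$. Put $a_j=\sum_{t\in W}G_tv_{t-j}$. Then

$$\mathbb E\exp\big(-\tfrac12\|v*\xi\|_W^2\big)=\mathbb E\exp\Big(i\sum_ja_j^\top\xi_j\Big).$$

At most $(K_1+2)n$ of the $a_j$ are nonzero. Each is Gaussian with $\mathbb E|a_j|^2\le n^{-2/3}$. Thus $\max_j|a_j|\le n^{-1/4}$, except with probability $2s(K_1+2)n\exp\{-n^{1/6}/(2s)\}$. Applying Lemma 1(ii) given $G$, with $\ell=\lfloor c_2\sqrt n\rfloor$, we obtain for large $n$

$$\mathbb E\exp\big(-\tfrac12\|v*\xi\|_W^2\big)\le\mathbb Ee^{-c_3|a|^2}+\exp(-n^{1/7}).$$

Now $|a|^2=G^\top\mathsf TG$, where $\mathsf T$ is the Toeplitz matrix of the symbol $|\hat v|^2$. By Szegő's inequality,

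$$\mathbb Ee^{-c_3|a|^2}=\det(I+2c_3\mathsf T)^{-1/2}\le\exp\Big\{-\frac{K_1n}{4\pi}\int\log(1+2c_3|\hat v|^2)\Big\}.$$

The trigonometric polynomial $|\hat v|^2/H$ has degree at most $2n$ and maximum at least $H/4$. By the Remez inequality, $|\hat v|^2>H$ on a set of measure at least $\log(H/4)/(8n)$. The last integral is therefore at least $\log(H/4)\log(2c_3H)/(8n)$. For $H_*$ large, Markov's inequality finishes the proof. ∎

### A.2. Controlling all filters by their outputs

**Proposition 1.** *Under Assumptions 1 and 2, there is an integer $K_0=K_0(s,\kappa)$ with the following property. For every $\delta>0$ there are $M$ and $n_0$, depending only on $(\delta,s,\kappa)$, such that for $n\ge n_0$ and any window $W$ of $K_0n$ points, with probability at least $1-\delta$,*

$$|\hat q(\lambda)|\le M\,\omega(\lambda)\,\|q*\xi\|_W\quad\text{for all }\lambda\text{ and all real filters }q\text{ of length }n. \tag{3}$$

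*Proof.* We combine a net with a small-ball bound, a standard strategy for least singular values (Rudelson and Vershynin, 2009). A net for all filters would be too large. We first localize each filter at its dominant frequency.

Let $H_0\ge\max(H_*,e^{40})$ be a constant, to be chosen. For $1\le j\le\pi n+1$, put

$$\lambda_j=\frac{j-1}n,\qquad H_j=H_0j^{1/20},\qquad J_j=\lceil22\log H_j\rceil,\qquad\tau_j=H_j^{-20}.$$

For large $n$, every $H_j$ is at most $n^{1/10}$. Let $\mathcal V_j$ be the set of complex filters $v$ of length $2n$ with $\max|\hat v|\ge H_j$ and

$$\omega(\lambda-\lambda_j)\,|\hat v(\lambda)|\le\begin{cases}400H_j&\text{for all }\lambda,\\ 400H_je^{-J_j}&\text{if }n|\lambda-\lambda_j|\ge20J_j.\end{cases}\tag{4}$$

*Step 1: a net.* We claim that $\mathcal V_j$ contains a $\tau_j$-net, for the norm $\max_\lambda\omega(\lambda-\lambda_j)|\hat v(\lambda)|$, with at most $\exp(C_2\log^2H_j)$ elements. Here $C_2$ depends only on $s$. We drop the index on $H$, $J$ and $\tau$.

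Outside the arc $n|\lambda-\lambda_j|\le20J$, the weighted distance between any two members is at most $800He^{-J}\le\tau$. On the arc, Bernstein's inequality gives $|\hat v^{(k)}|\le400H(2n)^k$. So $\hat v$ differs there from its Taylor polynomial at $\lambda_j$, of degree less than $k=300J$, by at most

$$400H\frac{(40J)^k}{k!}\le400He^{-300J}\le\frac{\tau}{4(1+20J)}.$$

In the supremum norm on the arc, these Taylor polynomials lie in a ball of radius $401H$ in a space of real dimension $600sJ$. By a volume comparison, that ball can be split into at most $(CHJ/\tau)^{600sJ}$ sets of diameter at most $\tau/\{2(1+20J)\}$. Choosing one member of $\mathcal V_j$ for each occupied set proves the claim.

*Step 2: a good event.* Fix $K_1$ with $c_4K_1\ge C_2+1$, and let $K_0=K_1+1$. By stationarity we may take $W=\{1,\dots,K_0n\}$. Put $W'=\{n+1,\dots,K_0n\}$.

By (4) and Parseval's identity, members of $\mathcal V_j$ satisfy $|v|\le CH_jn^{-1/2}\le n^{-1/3}$. Also $\exp(-\log^2H_j)\le H_j^{-40}$. By Lemma 2, every point $v$ of the $j$-th net has $\|v*\xi\|_{W'}>2$, except with probability

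$$e^2H_j^{-40}+e^2\exp(C_2\log^2n-n^{1/7}).$$

Next, let $\hat\xi(\lambda)=\sum_{-n<t\le K_0n}\xi_te^{-it\lambda}$ and

$$U_j=\frac1{2\pi}\int\frac{|\hat\xi(\lambda)|^2}{\omega(\lambda-\lambda_j)^2}\,d\lambda .$$

Then $\mathbb EU_j\le CK_0$, so $\tau_j^2U_j\le1$ except with probability $CK_0H_j^{-40}$. If $v,v'\in\mathcal V_j$ are within distance $\tau_j$, Parseval's identity gives $\|(v-v')*\xi\|_{W'}^2\le\tau_j^2U_j$.

Since $H_j^{-40}=H_0^{-40}j^{-2}$, all these exceptional probabilities sum to at most $CK_0H_0^{-40}+o(1)$. For $H_0$ and then $n$ large, the sum is below $\delta$. Outside the exceptional events,

$$\|v*\xi\|_{W'}\ge1\quad\text{for all }j\text{ and all }v\in\mathcal V_j. \tag{5}$$

*Step 3: localization.* Let $q\ne0$ be real and of length $n$. Let $\lambda^*\in[0,\pi]$ maximize $|\hat q|/\omega$. Then

$$|\hat q(\lambda)|\le|\hat q(\lambda^*)|\,\omega(\lambda-\lambda^*)\quad\text{for all }\lambda. \tag{6}$$

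Take $j=\lfloor n\lambda^*\rfloor+1$, so that $|\lambda^*-\lambda_j|<1/n$ and $j\le\omega(\lambda^*)$. With $J=J_j$, let

$$\hat\psi=D_{\lceil n/4\rceil}^2\,D_{\lceil n/(2J)\rceil}^{\,J}.$$

This filter has degree less than $n$, and its coefficients are nonnegative and sum to one. It satisfies $|\hat\psi|\le200\,\omega^{-2}$ everywhere, and $|\hat\psi|\le200e^{-J}\omega^{-2}$ where $n|\lambda|\ge2\pi eJ$. Define $v$ by

$$\hat v(\lambda)=H_j\,\hat\psi(\lambda-\lambda^*)\,\hat q(\lambda)/|\hat q(\lambda^*)| .$$

Then $|\hat v(\lambda^*)|=H_j$. Moreover, (6) and $\omega(\lambda-\lambda_j)\le2\omega(\lambda-\lambda^*)$ give (4). So $v\in\mathcal V_j$. By (5) and the triangle inequality,

$$1\le\|v*\xi\|_{W'}\le H_j\|q*\xi\|_W/|\hat q(\lambda^*)| .$$

Since $H_j\le H_0\,\omega(\lambda^*)$, inequality (3) holds at $\lambda^*$ with $M=H_0$. By the choice of $\lambda^*$, it holds everywhere. ∎

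### A.3. The null bound

We need a uniform law of large numbers for smooth filters. For a window $W$ of $N$ points, put $Z_W=N^{-1/2}\sum_{t\in W}\xi_t$.

**Lemma 3.** *Let Assumption 1 hold and let $N\ge n$. Taking suprema over real filters $q$ of length $2n$ with $|\hat q|\le M\omega^{-2}$, we have*

$$\mathbb E\sup_q\Big|N^{-1/2}\sum_{t\in W}(q*\xi)_t-\hat q(0)^\top Z_W\Big|\le CM\sqrt{n/N},$$

$$\mathbb E\sup_q\Big|\frac nN\|q*\xi\|_W^2-n\sum_jq_j^\top\Sigma q_j\Big|\le CM^2\big(\sqrt{n/N}+1/n\big).$$

*Proof.* Fourier inversion gives $|q_j|\le M/n$. The first difference equals $N^{-1/2}\sum_jq_j^\top\sum_{t\in W}(\xi_{t-j}-\xi_t)$. After cancellation, each inner sum has at most $4n$ terms, so its $L^2$ norm is at most $C\sqrt n$. This proves the first bound.

For the second, let $F_t(\lambda)=\sum_{j=0}^{2n-1}e^{ij\lambda}\xi_{t-j}$, so that $(q*\xi)_t=\frac1{2\pi}\int\hat q^\top F_t$. By Lemma 1(i), $\|F_t(\lambda)\|_4\le C\sqrt n$. Replacing $\xi$ by $\xi^{(n)}$ changes $F_t(\lambda)$ by at most $C\sqrt ne^{-c_1n}$ in $L^4$, and makes it $4n$-dependent in $t$. Hence, uniformly in $\lambda$ and $\lambda'$,

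$$\mathbb E\Big|\frac1N\sum_{t\in W}\big\{F_t(\lambda)F_t(\lambda')^\top-\mathbb E\,F_t(\lambda)F_t(\lambda')^\top\big\}\Big|\le Cn\big(\sqrt{n/N}+e^{-c_1n}\big). \tag{7}$$

Integrating (7) against $nM^2\omega(\lambda)^{-2}\omega(\lambda')^{-2}$ bounds the uniform deviation of $(n/N)\|q*\xi\|_W^2$ from its mean. That mean is $\frac n{2\pi}\int\hat q^\top f_\xi\,\overline{\hat q}$. It differs from $n\sum_jq_j^\top\Sigma q_j$ by at most $CnM^2\int|\lambda|\omega^{-4}\le CM^2/n$. ∎

**Lemma 4.** *Let $n\to\infty$ and $N/n\to\infty$. Along the sequence, let $\xi$ satisfy Assumptions 1 and 2, let $W$ have $N$ points, and let $\mathcal E\subset\mathbb R^s$ be a deterministic subspace. Put*

$$V=\max_q\frac1n\sum_{t\in W}\{2(q*\xi)_t-(q*\xi)_t^2\},\qquad X=\max_{v\in\mathcal E}\frac{(v^\top Z_W)^2}{v^\top\Sigma v},$$

*where $q$ ranges over real filters of length $n$ with $\hat q(0)\in\mathcal E$. Then $V\le X+o_p(1)$.*

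*Proof.* As in (2), $\sqrt V$ is the maximum of $N^{-1/2}|\sum_Wy_t|$ over admissible $y=q*\xi$ with $\|y\|_W^2\le N/n$. Fix $\delta,\eta\in(0,1)$.

For large $N/n$, the window $W$ contains at least $N/(2K_0n)$ disjoint windows of $K_0n$ points. By Proposition 1 and Markov's inequality, (3) holds on at least half of them with probability at least $1-2\delta$. We work on this event. For each $y$ as above, one of the good windows carries at most $4K_0$ of $\|y\|_W^2$. Therefore $|\hat q|\le2M\sqrt{K_0}\,\omega$.

Let $\hat\psi=D^3_{\lceil\eta n/3\rceil}$, which has degree $h\le\eta n$. Put $\tilde q=\psi*q$ and $\tilde y=\tilde q*\xi$. The transfer function of $\tilde q$ is bounded by $M'\omega^{-2}$, with $M'$ independent of $n$ and $N$. Its value at zero is $v=\hat q(0)\in\mathcal E$. Let $W'$ be $W$ without its first $h$ points. Since $\tilde y$ is an average of shifts of $y$,

$$\|\tilde y\|_{W'}^2\le N/n,\qquad\Big|\sum_Wy_t-\sum_{W'}\tilde y_t\Big|\le\sqrt h\,\|y\|_W\le\sqrt{\eta N}.$$

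We apply Lemma 3 on $W'$, and note that $Z_{W'}=Z_W+o_p(1)$. Uniformly in $q$, the first bound gives

$$N^{-1/2}\Big|\sum_Wy_t\Big|\le|v^\top Z_W|+\sqrt\eta+o_p(1).$$

The Cauchy–Schwarz inequality and the second bound give

$$v^\top\Sigma v\le(n+h)\sum_j\tilde q_j^\top\Sigma\tilde q_j\le1+\eta+o_p(1).$$

Since $X=O_p(1)$, on our event $\sqrt V\le\sqrt{(1+\eta)X}+\sqrt\eta+o_p(1)$. Finally, $\delta$ and $\eta$ are arbitrary. ∎

**Proof of Theorem 1.** Let $y=w*g(\beta_0)$. For $t\ge n+m$, Assumption 3 gives $\phi(L)y_t=(q*\xi)_t$, where $q_k=\sum_{i+j=k}A_i^\top w_j$. This filter has length $n+m$, and $\hat q(0)$ lies in $\mathcal E=\operatorname{range}A(1)^\top$. By Jensen's inequality,

$$\sum_{t=n+m}^T\{1-(q*\xi)_t\}^2\le\sum_{t=n}^T(1-y_t)^2 .$$

Since $2y-y^2=1-(1-y)^2$, we obtain the deterministic bound

$$Q_n(\beta_0)\le\frac mn+\Big(1+\frac mn\Big)V, \tag{8}$$

where $V$ is the quantity of Lemma 4 for the length $n+m$ and the window $W=\{n+m,\dots,T\}$. The coefficients of $A$ now enter only through $\mathcal E$.

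Suppose that the theorem fails for some $\epsilon$. Then there is a sequence of counterexamples with $n\to\infty$ and $n/T\to0$. Along it, $V\le X+o_p(1)$.

By Lemma 1(i) and the central limit theorem for finitely dependent arrays with bounded fourth moments, $\Sigma^{-1/2}Z_W\Rightarrow\mathcal N(0,I_s)$. The variable $X$ is the squared length of the projection of this vector on a deterministic subspace of dimension at most $r$. Pass to a subsequence along which the projections converge and $c$ converges in $[0,\infty]$. Then $X\Rightarrow\chi^2_\nu$ for some $\nu\le r$, so

$$\limsup\big\{\mathbb P[V>c]-\mathbb P[\chi^2_r>c]\big\}\le0.$$

By (8), this is a contradiction. ∎

### A.4. Power and oracle rates

**Proof of Theorem 2.** Put $K=N/n$, so that $K\ge2c$ and $T/n\le2K$. Bars denote averages over $t=n,\dots,T$. For a filter $w$, put $z=w*u$, $\theta=\hat w(0)^\top\mu$ and $y=\theta+z$.

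If $Q_n[\mu+u]\le c$, then (2) gives $K\bar y^2\le c\,\overline{y^2}\le c(\bar y^2+\overline{z^2})$. Hence $K\bar y^2\le2c\,\overline{z^2}$. Since $\theta=\bar y-\bar z$,

$$K\theta^2\le4c\,\overline{z^2}+2K\bar z^2. \tag{9}$$

The right side is at most $4K\overline{z^2}$. Part (i) follows from Markov's inequality and optimization over $w$.

For (ii), let $\sigma^2=\mathbb Ez_t^2$. As above, $\phi(L)z=q*\xi$ with $q$ of length at most $2n$. By Assumption 2, $|q|^2\le\kappa\operatorname{Var}(\phi(L)z_t)\le\kappa\sigma^2$. Therefore

$$\Big\|\sum_{t=n}^Tz_t\Big\|_2\le m\sigma+\Big\|\sum_{t=n+m}^T(q*\xi)_t\Big\|_2\le m\sigma+C\sqrt N\sum_j|q_j|\le C\sqrt{Nn}\,\sigma .$$

So the right side of (9) has mean at most $C(1+c)\sigma^2$.

For $v\in\mathbb R^r$, let $w(v)$ be the minimizer of least norm in the definition of $v^\top\Lambda_nv$. It is linear in $v$. For $w=w(v)$, the right side of (9) equals $v^\top\mathsf Rv$, where $\mathsf R\succeq0$ is a random matrix that does not involve $\mu$, and $\mathbb E\mathsf R\preceq C(1+c)\Lambda_n$. In particular, $\mathsf R$ vanishes almost surely on the kernel of $\Lambda_n$. Thus (9) implies $K\,\mathcal I_n(\mu)\le\operatorname{tr}(\Lambda_n^+\mathsf R)$. Take $R=2\operatorname{tr}(\Lambda_n^+\mathsf R)$. ∎

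**Lemma 5.** *Fix $m$ and $b\in(0,1]$. There are $C$ and $T_0$, depending only on $(m,b,r,s,\kappa)$, such that $\mathcal I_T(\mu)\le C\,\mathcal I_{\lfloor bT\rfloor}(\mu)$ for all $T\ge T_0$, all $\mu$, and all centered covariance stationary $u\in\mathcal U(m)$.*

*Proof.* Let $\mathcal I^\circ$ refer to the process $\phi(L)u=A(L)\xi$. Averaging does not increase variance, so $\mathcal I_T\le\mathcal I_T^\circ$. A filter of $\phi(L)u$ is a filter of $u$ with the same sum and $m$ more terms, so $\mathcal I^\circ_n\le\mathcal I_{n+m}$. It thus suffices to compare $\mathcal I_T^\circ$ with $\mathcal I^\circ_n$ for $n=\lfloor bT\rfloor-m$.

Replacing $\xi$ by white noise changes both quantities by bounded factors. We may also assume that $F(z)=A(z)A(1/z)^\top$ is positive definite on the unit circle. Indeed, we can append the columns $\epsilon I_r$ to $A$ and let $\epsilon\downarrow0$, because the constants below depend only on $(m,b,r)$. Then, for every $n$,

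$$\mathcal I^\circ_n(\mu)=\min\Big\{\sum_{t=1-m}^n|h_t|^2:\ A(L)h_t=\mu\text{ for }1\le t\le n\Big\}. \tag{10}$$

The minimizer is $h=A(L^{-1})^\top\theta$, where $\theta$ is supported on $[1,n]$ and $F(L)\theta_t=\mu$ there.

Multiplying by the adjugate of $F$, we see that $(1-L)\det F(L)$ annihilates $\theta$, and hence $h$, except within a bounded distance of the endpoints. Up to a power of $L$, this operator is $p(L)$, where $p(0)\ne0$, $p(1)=0$ and $\deg p\le P=2rm+1$. So, for large $n$, $h$ agrees on $[n/4,3n/4]$ with a two-sided sequence $h^\infty$ that satisfies $p(L)h^\infty=0$. The sequence $A(L)h^\infty-\mu$ satisfies the same recursion and vanishes at $P$ consecutive points. It therefore vanishes everywhere.

Let $k=\lfloor n/(5P)\rfloor$, and let $\zeta_i$ be the $k$-th powers of the roots of $p$, with multiplicity. Then $\prod_i(L^k-\zeta_i)$ annihilates $h^\infty$. We remove the rapidly growing and decaying modes by setting

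$$\tilde h=\prod_{|\zeta_i|\notin[1/2,2]}\frac{L^k-\zeta_i}{1-\zeta_i}\;h^\infty .$$

This sequence is real, and $A(L)\tilde h=\mu$ everywhere. The coefficients of each factor have absolute sum at most 3. Hence $\tilde h$ has norm at most $3^P\sqrt{\mathcal I^\circ_n(\mu)}$ on some window of $Pk$ points.

The product of the remaining factors annihilates $\tilde h$. It expresses $\tilde h_t$ through $\tilde h_{t-k},\dots,\tilde h_{t-Pk}$, with coefficients of absolute sum at most $3^P$. After a bounded number of steps of length $k$, we obtain a window of $T+m$ points on which $\tilde h$ has squared norm at most $C\mathcal I^\circ_n(\mu)$. A shift of $\tilde h$ is feasible in (10) with $T$ in place of $n$. ∎

**Proof of Corollary 1.** Choose $c'\in(\chi^2_{r,1-\alpha},c)$, and apply Theorem 1 with $\epsilon=\alpha-\mathbb P[\chi_r^2>c']$. For large $T$ we have $c'+(m/n)(1+c')\le c$, which gives (i). Take also $b_0\le1/(2c+2)$. Then (ii) and (iii) follow from Theorem 2 and Lemma 5. ∎

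**Proof of Corollary 2.** By Example 3, Theorem 1 with $m=n$ and $\epsilon=\alpha/2$ gives the level, for every small $b$ and large $T$. If the oracle power is at least $\alpha+\delta$, then $\mathcal I_n(\mu)\ge2\pi\delta^2$, because $\Phi'\le(2\pi)^{-1/2}$. By Theorem 2(ii), the acceptance probability is then at most $C(1+c)b/\delta^2$. This is below $\delta$ for small $b$. ∎

### A.5. The price of an unknown spectrum

**Proof of Theorem 3.** Let $\Gamma$ be the covariance matrix of $(u_1,\dots,u_T)$. On vectors extended by zero, it acts as $(2-L-L^{-1})^d$. This operator kills polynomials of degree less than $2d$, and maps $t^{2d}$ to $(-1)^d(2d)!$. It follows that

$$(\Gamma^{-1}\mathbf 1)_t=\frac1{(2d)!}\prod_{i=0}^{d-1}(t+i)(T+1-t+i),$$

because this polynomial vanishes at the $d$ integers on each side of $[1,T]$. With $\mathrm B$ the beta function, Riemann sums give

$$\iota_T:=\mathbf 1^\top\Gamma^{-1}\mathbf 1\sim\frac{(d!)^2\,T^{2d+1}}{(2d)!\,(2d+1)!},\qquad \varrho_T:=\frac{|\Gamma^{-1}\mathbf 1|^2}{\iota_T}\sim\frac{(2d+1)\,\mathrm B(2d+1,2d+1)}{(d!)^2}\,T^{2d}.$$

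Here $\mathcal I_T(\mu)=\iota_T\mu^2$, which is the classical rate quoted in Example 1.

In the same way, the error in predicting $u_{k+1}$ from its $k$ predecessors has coefficients

$$\gamma_{k,j}=\prod_{i=1}^{d-1}\frac{j+i}{i}\ \prod_{i=1}^{d}\frac{k+i-j}{k+i},\qquad0\le j\le k.$$

Indeed, this polynomial in $j$ has degree $2d-1$, equals 1 at $j=0$, and vanishes at $j=-1,\dots,1-d$ and at $j=k+1,\dots,k+d$. The prediction errors are uncorrelated and have variance at least 1. Therefore

$$\operatorname{tr}\Gamma^{-1}\le\sum_{k<T}\sum_j\gamma_{k,j}^2\sim\frac{\mathrm B(2d-1,2d+1)}{2d\,((d-1)!)^2}\,T^{2d}.$$

Dividing by $\varrho_T$, we find

$$\limsup_{T\to\infty}\frac{\operatorname{tr}\Gamma^{-1}}{\varrho_T}\le\frac{d(4d+1)}{4d^2-1}<1+\frac1d. \tag{11}$$

Let $G\sim\mathcal N(0,I_T)$ be independent of $u$, and put $\zeta=\mathbf 1^\top\Gamma^{-1}G/\iota_T$. Then $\iota_T\mathbb E\zeta^2=\varrho_T$. By (11), for large $T$,

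$$\mathbb E\,(G-\zeta\mathbf 1)^\top\Gamma^{-1}(G-\zeta\mathbf 1)=\operatorname{tr}\Gamma^{-1}-\varrho_T\le\varrho_T/d .$$

In the geometry of $\Gamma$, added white noise is thus almost a random shift of the mean.

Take $\tau^2=\delta^2d/\varrho_T$. By Pinsker's inequality, applied given $G$, the laws of $u+\tau G$ and $u+\tau\zeta\mathbf 1$ are within total variation distance $\delta/2$. The first is the law of a centered stationary $d$-dependent Gaussian process. So the power of the test, averaged over $\mu=\tau\zeta$, is at most $\alpha+\delta/2$.

The variable $\mathcal I_T(\tau\zeta)$ has the law of $\delta^2d\chi_1^2$. It is at least $\delta^4d/16$ with probability at least $1-\delta/5$. If the power exceeded $\alpha+\delta$ at all such $\mu$, its average would exceed $\alpha+\delta/2$. Hence it is at most $\alpha+\delta$ at one of them. Finally, $\iota_{\lfloor b_dT\rfloor}/\iota_T\to b_d^{2d+1}>1/2$. ∎

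### A.6. A fixed process

Let $\mathcal D$ be the class of complex stationary processes $y_t=\sum_{k\ge0}d_{k,t}$, where $d_{k,t}$ is a fixed centered function of $\varepsilon_{t-k},\dots,\varepsilon_{t+k}$ and $\|d_{k,t}\|_4$ decays geometrically. Membership is equivalent to Assumption 1 for some $\kappa$. The next lemma is a version of the decomposition of Gordin (1969).

**Lemma 6.** *If $y\in\mathcal D$ and its spectral density vanishes at $\theta$, then $y=(1-e^{i\theta}L)h$ for some $h\in\mathcal D$.*

*Proof.* Let $\mathsf P_t=\mathbb E[\,\cdot\mid\varepsilon_j,j\le t]-\mathbb E[\,\cdot\mid\varepsilon_j,j<t]$. For $|j|\le k$, put $x^{k,j}_t=\mathsf P_{t+j}d_{k,t}$, so that $y=\sum_{k,j}x^{k,j}$. With $U=e^{i\theta}L$, the process $y^\circ=\sum_{k,j}U^jx^{k,j}$ is a martingale difference sequence.

Each $1-U^j$ is $1-U$ times a signed sum of $|j|$ powers of $U$, with exponents at most $|j|$ in absolute value. Hence $y-y^\circ=(1-U)h$. The part of $h$ that comes from $d_k$ has $O(k^2)$ terms and involves only innovations within distance $2k$. So $h\in\mathcal D$.

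The sum $\sum_{t\le T}e^{-it\theta}(1-U)h_t$ telescopes. Therefore

$$\mathbb E|y^\circ_0|^2=\lim_{T\to\infty}\frac1T\,\mathbb E\Big|\sum_{t=1}^Te^{-it\theta}y_t\Big|^2=f_y(\theta)=0. \qquad ∎$$

**Proof of Theorem 4.** The function $\det f_u$ is analytic and not identically zero. Its zeros on the circle therefore have finite total order.

Suppose that it vanishes at $\theta\in[0,\pi]$. After permuting coordinates, choose $v$ with $v_1=1$ and $v^\top f_u(\theta)\bar v=0$. If $\theta\in\{0,\pi\}$, we can take $v$ real. In every case there are real polynomials $p_k$, of degree at most one, with $p_k(e^{-i\theta})=v_k$. The spectral density of the real process $y=u_1+\sum_{k\ge2}p_k(L)u_k$ then vanishes at $\pm\theta$.

Apply Lemma 6 once if $\theta\in\{0,\pi\}$, and at $\theta$ and $-\theta$ otherwise. Taking real parts, we get $y=a(L)h$ with $h\in\mathcal D$ real, where $a(z)$ is $1-z$, $1+z$ or $1-2z\cos\theta+z^2$. So $u$ is a finite moving average of $u'=(h,u_2,\dots,u_r)^\top$, and

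$$\det f_{u'}(\lambda)=\det f_u(\lambda)/|a(e^{-i\lambda})|^2 .$$

The total order of the zeros has decreased. After finitely many steps we reach $u=A(L)\xi$, where $\xi$ satisfies Assumptions 1 and 2. Thus $u\in\mathcal U(m)$ and $\Omega=A(1)\Sigma A(1)^\top$.

For $g=u$, inequality (8) and Lemma 4 give $Q_n[g]\le X+o_p(1)$, where $X=(A(1)Z_W)^\top\Omega^+A(1)Z_W$. Moreover $A(1)Z_W=\sqrt T\bar g+o_p(1)$. This is the upper bound in (i).

It remains to prove (ii), whose case $\mu=0$ completes (i). Let $G_t=n^{-1}\sum_{j=0}^{n-1}g_{t-j}$. By Lemma 1(i), and by (7) applied to $u$ at $\lambda=\lambda'=0$,

$$N^{-1/2}\sum_{t=n}^TG_t=\sqrt T\bar g+o_p(1),\qquad\frac nN\sum_{t=n}^TG_tG_t^\top=\Omega+o_p(1).$$

In (1), take $w_j=N^{-1/2}v$ for all $j$, with $v=\sqrt T\,\Omega^+\bar g=O_p(1)$. This gives

$$Q_n[g]\ge2\sqrt T\,v^\top\bar g-v^\top\Omega v+o_p(1)=T\bar g^\top\Omega^+\bar g+o_p(1). \qquad ∎$$
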